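# On the limits of semidefinite programming for learning orthogonal groups of tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vervier et al. introduced an atomic norm for matrices with orthogonal columns and computed its dual, for two columns, by semidefinite programming. We study how far this extends when $T$ tasks in dimension $d$ form mutually orthogonal groups. A semidefinite formulation exists for two groups of any size. We show that none exists, whatever its size, if three of the groups have at least six tasks each and $6\le d\le T-12$. We also show that, for three groups of $d$ tasks with $d$ part of the input, the norm and its dual are NP-hard to approximate within some constant factor. The proofs also apply over the complex numbers. There they show that mixtures of three-outcome projective measurements have no semidefinite description in any dimension $d\ge6$, which answers a question of Oszmaniec et al.

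## 1 Introduction

Multitask learning can exploit differences between tasks as well as similarities. Zhou, Xiao and Wu [2] encourage classifiers at different levels of a taxonomy to be orthogonal, and Romera-Paredes et al. [3] learn two groups of tasks in orthogonal subspaces. Both add ridge terms to make their penalties convex. Vervier et al. [1] proposed instead the tightest convex penalty, namely the atomic norm [4] generated by matrices with orthogonal columns and unit Frobenius norm. For two columns, they computed its dual by a semidefinite program (SDP). They left structured patterns of orthogonality, such as groups of models, for future work.

For groups, the dual norm is the value of a known problem, the discrimination of quantum states by a projective measurement. This problem is an SDP for two states [5] and for linearly independent states [6]. Oszmaniec et al. [7] described the convex hull of projective measurements by SDPs in dimensions two and three. They asked whether this is possible in every dimension, and what the complexity of testing membership is. Brinster et al. [8] built a hierarchy of SDP relaxations, and conjectured that its level $d$ is exact in dimension $d$. Kotowski and Oszmaniec [9] proved that, over $\mathbb C$, the basic relaxation loses only a constant factor. A related relaxation for orthonormal vectors is studied in [10].

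On the negative side, Scheiderer [11] found the first convex semialgebraic sets with no semidefinite representation. Later examples include separable states [12] and copositive matrices [13]. Objectives that are quadratic in a projector are NP-hard to optimize [14], whereas linear objectives in the usual one-matrix model of a flag manifold have closed-form optima [15]. Our objective is linear, but has a separate coefficient matrix for each subspace.

In this work we show that three groups already mark the limit, in two ways. First, we construct in dimension six a face of the unit ball whose atoms include a curve with a cusp, and show that this excludes every semidefinite representation (Theorem 1). This answers the first question of [7] and disproves the conjecture of [8]. Second, we prove a constant hardness gap in growing dimension, together with NP-hardness of the membership problem (Theorem 2).

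## 2 An atomic norm to learn orthogonal groups of tasks

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. All statements hold for both fields. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle X,W\rangle=\operatorname{Re}\operatorname{Tr}(X^*W)$. Projectors are always orthogonal projectors.

Consider $g\ge2$ groups of sizes $T_1,\dots,T_g$, with $T=\sum_iT_i$. A model is a matrix $W=(W_1,\dots,W_g)$ with $W_i\in\mathbb F^{d\times T_i}$. Let $\Omega$ be the norm with unit ball

$$\mathcal B=\operatorname{conv}\{W:\ W_i^*W_j=0\text{ for }i\ne j,\ \|W\|_F=1\}.$$

When $\mathbb F=\mathbb R$ and all groups are singletons, this is the norm of [1].

A *decomposition* is a tuple $\mathbf P=(P_1,\dots,P_g)$ of projectors summing to $I$. The groups of $W$ are mutually orthogonal exactly when $W_i=P_iW_i$ for all $i$, for some decomposition. By the Cauchy–Schwarz inequality,

$$\Omega^*(X)^2=\max_{\mathbf P}\sum_i\operatorname{Tr}(X_iX_i^*P_i).\tag{1}$$

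For $X\neq0$, the maximizing atoms are $(P_iX_i)_i/\Omega^*(X)$ with $\mathbf P$ optimal. We write $\mathcal K_d$ for the convex hull of the three-term decompositions of $\mathbb F^d$. Over $\mathbb C$, this is the set of projectively simulable three-outcome measurements [7].

**Lemma 1.** *If $T_1,T_2,T_3\ge d_0$ and $d_0\le d\le T-2d_0$, then a face of $\mathcal B$ is affinely isomorphic to $\mathcal K_{d_0}$.*

*Proof.* Split $\mathbb F^d$ orthogonally as $H_0\oplus\dots\oplus H_g$, where $\dim H_0=d_0$, $\dim H_i\le T_i-d_0$ for $i=1,2,3$, and $\dim H_i\le T_i$ for $i>3$. Let $E_i$ project onto $H_0\oplus H_i$ for $i=1,2,3$, and onto $H_i$ for $i>3$. Choose $X_i$ with $X_iX_i^*=E_i$.

The sum in (1) is at most $d$, with equality exactly when $P_i\preceq E_i$ for all $i$. In that case $P_j$ vanishes on $H_i$ for $j\ne i$ and $i\geq1$. Hence $\mathbf P$ consists of the identity on each such $H_i$ and an arbitrary three-term decomposition of $H_0$. The face exposed by $X$ is the convex hull of the corresponding matrices $(P_iX_i)_i/\sqrt d$, and $P_i=(P_iX_i)X_i^*$ gives the inverse map. ∎

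A compact convex set is *SDP-representable* if it equals $\pi(\mathcal L\cap\mathbb S^N_+)$ for some finite $N$, affine subspace $\mathcal L$ and affine map $\pi$. Here $\mathbb S^N_+$ is the cone of real positive semidefinite matrices. This is equivalent to being a projection of the solution set of a linear matrix inequality, which is the definition for unbounded sets. The property passes to affine images, affine sections, polars and convex hulls of finite unions.

For comparison with our lower bound, we collect the positive cases that follow from [5, 6, 7].

**Proposition 1.** *The ball $\mathcal B$ is SDP-representable if $g=2$, if $d\le3$, or if $d\ge T$.*

*Proof.* It suffices to write (1) as a maximum over an SDP-representable set $\mathcal C$ of tuples of positive semidefinite matrices. The dual ball is then described by the conditions $A_i\succeq X_iX_i^*$ and $(A_i)_i\in\mathcal C^\circ$.

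For $g=2$, take $\mathcal C=\{(M,I-M):0\preceq M\preceq I\}$. By the spectral theorem, this is the convex hull of the decompositions.

For $d\le3$, take the convex hull of these sets over all pairs of groups. When $d=3$, include also, for each triple of groups, the positive semidefinite triples with unit traces and sum $I$. If all three ranks in such a triple are at least two, the perturbations supported on the ranges have real dimension at least 9 (12 over $\mathbb C$). They are subject to only 8 (respectively 11) constraints, so the triple is not extreme. An extreme triple therefore contains a rank-one projector, and the two-term case applies on its complement.

For $d\ge T$, take all positive semidefinite tuples summing to $I$. By continuity we may assume that $X$ has independent columns, and we restrict to their span. An optimal dual solution $Y\succeq X_iX_i^*$ is then invertible. An optimal tuple satisfies $YM_i=X_iX_i^*M_i$, so $\operatorname{rank}M_i\le T_i$. Positive semidefinite matrices with sum $I_T$ and total rank at most $T$ are projectors. ∎

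## 3 An obstruction to semidefinite formulations

The following theorem shows that, when three groups are large, both conditions on $d$ in Proposition 1 are optimal up to additive constants.

**Theorem 1.** *For every $d\ge6$, neither $\mathcal K_d$ nor*

$$\operatorname{conv}\{(uu^*,vv^*):\ u,v\in\mathbb F^d\text{ orthonormal}\}\tag{2}$$

*is SDP-representable. Consequently, if three groups have at least six tasks each and $6\le d\le T-12$, then the unit balls of $\Omega$ and $\Omega^*$ are not SDP-representable.*

We first derive a necessary condition. It combines the factorization of affine functions through a lift [16] with the generic smoothness of semialgebraic maps, as in [11, 12]. Unitary symmetry lets us apply it at a singular point of a face. The underlying fact that nonnegative functions on a singular curve need not be sums of squares is classical [17].

Let $\mathcal D$ be either the set of all three-term decompositions of $\mathbb F^6$, or the subset with ranks $(1,1,4)$.

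**Lemma 2.** *Suppose that $\operatorname{conv}\mathcal D$ is SDP-representable. Put $Z_0=\mathcal D$. For $j=1,\dots,k$, let $\ell_j$ be an affine function that is nonnegative on $Z_{j-1}$, and put $Z_j=Z_{j-1}\cap\{\ell_j=0\}$. If an affine function $h$ is nonnegative on $Z_k$ and vanishes at $p\in Z_k$, then*

$$h(q)=O(\|q-p\|_F^2)\qquad\text{as }q\to p\text{ in }Z_k.$$

*Proof.* Write $\operatorname{conv}\mathcal D=\pi(\mathcal L\cap\mathbb S^N_+)$. The decompositions with the same ranks as $p$ form a smooth semialgebraic manifold $\mathcal O$, which is open in $\mathcal D$. By semialgebraic choice [18, Ch. 6], there is a semialgebraic map $R:\mathcal O\to\mathbb R^{N\times N}$ with

$$R(q)R(q)^\top\in\mathcal L,\qquad \pi(R(q)R(q)^\top)=q.$$

A semialgebraic map is $C^1$ on a dense open subset [18, Ch. 7], so $R$ is Lipschitz near some point $q_0$. Some orthogonal or unitary conjugation $\gamma$ sends $q_0$ to $p$, and it preserves $\mathcal D$. After replacing $\pi$ by $\gamma\circ\pi$ and $R$ by $R\circ\gamma^{-1}$, we may assume that $R$ is Lipschitz near $p$.

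Let $\mathcal S$ be the subset of $\mathcal L\cap\mathbb S^N_+$ on which every $\ell_j\circ\pi$ vanishes. Induction on $j$ gives $\pi(\mathcal S)=\operatorname{conv}Z_k$. The minimum of $h\circ\pi$ over $\mathcal S$ is therefore zero.

The range of a matrix of maximal rank in $\mathcal S$ contains the ranges of all matrices in $\mathcal S$. Restricted to this range, the minimization is a strictly feasible SDP. Strong duality provides $\Lambda\succeq0$ with $h(\pi(M))=\operatorname{Tr}(\Lambda M)$ for all $M\in\mathcal S$. Hence $h(q)=\|\Lambda^{1/2}R(q)\|_F^2$ on $Z_k\cap\mathcal O$. Since $\Lambda^{1/2}R(p)=0$, the claim follows. ∎

*Proof of Theorem 1.* Requiring the first two projectors to be supported on $\mathbb F^6$ defines an exposed face of either convex hull. It is therefore enough to treat $d=6$. The statement about the norms then follows from Lemma 1 and polarity.

We construct three successive faces that contradict Lemma 2. We take $\mathcal D$ to be the set of all decompositions. The points that give the contradiction have ranks $(1,1,4)$, so the same functions also settle (2).

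*First face.* Fix a unit vector $e$, put $H=e^\perp$, and let $\ell_1(\mathbf P)=e^*P_3e$. On $Z_1$, the numbers $c=\|P_1e\|$ and $s=\|P_2e\|$ satisfy $c^2+s^2=1$. We have

$$P_1e=c(ce+sx),\qquad P_2e=s(se-cx),$$

where $x\in H$ is a unit vector if $cs\ne0$, and we set $x=0$ otherwise. The compressions of $P_1$ and $P_2$ to $H$ are

$$s^2xx^*+P_1',\qquad c^2xx^*+P_2',\tag{3}$$

where $P_1',P_2'$ are projectors on $H$.

*Second face.* Choose linear coordinates $x=(b,y,w)\in\mathbb F\times\mathbb F^2\times\mathbb F^2$ on $H$ in which

$$\|x\|^2=3|b|^2+2|y|^2+2|w|^2+2\operatorname{Re}y^*w.$$

Here $|\cdot|$ is the standard norm of a coordinate vector. Such coordinates exist because the right-hand side is positive definite. Extend the linear form $b$ by $b(e)=0$. For a Hermitian form $F$ on $H$, write $F[P]$ for its trace pairing with the compression of $P$ to $H$, so that $F[xx^*]=F(x)$.

Let $F_1(x)=|w|^2+2|b|^2$ and $F_2(x)=|y|^2+2|b|^2$. Expanding gives

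$$F_1(x)F_2(x)-|b|^2\|x\|^2=(|y||w|-|b|^2)^2+2|b|^2(|y||w|-\operatorname{Re}y^*w)\ge0.\tag{4}$$

Define $\ell_2(\mathbf P)=F_1[P_1]+F_2[P_2]-2\operatorname{Re}b(P_1e)$. On $Z_1$, by (3),

$$\ell_2=\Big(s\sqrt{F_1(x)}-c\sqrt{F_2(x)}\Big)^2+2cs\Big(\sqrt{F_1(x)F_2(x)}-\operatorname{Re}b\Big)+F_1[P_1']+F_2[P_2'].$$

All four terms are nonnegative, the second by (4). On $Z_2$, the range of $P_1'$ therefore lies in $H_y=\{(0,y,0)\}$, and that of $P_2'$ lies in $H_w=\{(0,0,w)\}$.

Consider a point of $Z_2$ with $cs\ne0$. Since $s^2F_1(x)=c^2F_2(x)$ and $x\ne0$, both forms are positive at $x$. The vanishing of the second term then forces $b$ to be real and positive, with equality in (4). Thus, for some nonzero $z\in\mathbb F^2$,

$$x=b\,\xi,\qquad \xi=(1,z,z/r),\qquad r=|z|^2.$$

The conditions $\|x\|=1$ and $s^2F_1(x)=c^2F_2(x)$ become

$$b^2=\frac{r}{(r+2)(2r+1)},\qquad s^2=\frac{r(r+2)}{r^2+4r+1},\qquad c^2=\frac{2r+1}{r^2+4r+1}.$$

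Conversely, each $z\ne0$ defines by these formulas a point $\mathbf P(z)\in Z_2$ with $P_1'=P_2'=0$. This point has ranks $(1,1,4)$ and depends smoothly on $z$.

*Linear functions on the second face.* For Hermitian forms $G_1,G_2$ on $H$, consider $L(\mathbf P)=G_1[P_1]+G_2[P_2]$. On $Z_2$,

$$L(\mathbf P)=L(\mathbf P(z))+G_1[P_1']+G_2[P_2'],\tag{5}$$

where the first term is omitted if $cs=0$. With $\Delta(r)=(r+2)(2r+1)(r^2+4r+1)$, we have

$$\Delta(r)\,L(\mathbf P(z))=r(r+2)\cdot rG_1(\xi)+(2r+1)\cdot rG_2(\xi).$$

The following choices of a form $G$ are available.

| $G$ | $\lvert w\rvert^2$ | $\lvert b\rvert^2$ | $\lvert y\rvert^2$ | $\operatorname{Re}\bar bw_1$ | $\operatorname{Re}\bar by_1$ | $\operatorname{Re}\bar y_1w_1$ | $\lvert y_1\rvert^2$ |
|---|---|---|---|---|---|---|---|
| $rG(\xi)$ | $1$ | $r$ | $r^2$ | $\operatorname{Re}z_1$ | $r\operatorname{Re}z_1$ | $\lvert z_1\rvert^2$ | $r\lvert z_1\rvert^2$ |

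The polynomials $r(r+2)$ and $2r+1$ are coprime. Their combinations with coefficients of degree at most one give every polynomial of degree at most three. Coefficients of degree at most two give every polynomial of degree at most four. Hence every function

$$\frac{p_0(r)+p_1(r)\operatorname{Re}z_1+p_2(r)|z_1|^2}{\Delta(r)},\qquad \deg p_0\le4,\quad \deg p_1,\deg p_2\le3,\tag{6}$$

with real polynomials $p_i$, equals $L(\mathbf P(z))$ for some such $L$.

*Third face.* Let $\phi(r)=(3+6r-r^2)/8$, the quadratic Taylor polynomial of $\sqrt r$ at $1$. It satisfies

$$r-\phi(r)^2=\frac{(r-1)^3(9-r)}{64}.\tag{7}$$

By (6), we can choose $\ell_3=G_1[P_1]+G_2[P_2]$ with

$$\ell_3(\mathbf P(z))=\frac{|z_1-\phi(r)|^2}{\Delta(r)}.$$

As $z\to\infty$ along a ray, $s\to1$ and $x$ tends to a unit vector of $H_y$. Every unit vector of $H_y$ arises in this way, so $G_1$ equals $1/128$ on all of them. Letting $z\to0$ shows likewise that $G_2$ equals $9/128$ on the unit vectors of $H_w$.

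By (5), $\ell_3$ is nonnegative on $Z_2$, and $P_1'=P_2'=0$ on $Z_3$. By (7), the set $Z_3$ consists of the two points with $(P_1,P_2)=(ee^*,0)$ or $(0,ee^*)$, together with the points $\mathbf P(z)$ such that

$$z_1=\phi(r),\qquad |z_2|=\tfrac18\sqrt{(r-1)^3(9-r)},\qquad 1\le r\le9.$$

Over $\mathbb R$, this curve is a cardioid with its cusp at $z=(1,0)$.

*The contradiction.* By (6), there is a function $h$ of the form $L$ with $h(\mathbf P(z))=(r-1)/\Delta(r)$. It vanishes at the two isolated points, so it is nonnegative on $Z_3$. It also vanishes at $p=\mathbf P((1,0))$.

Along the curve, as $r\downarrow1$, we have $\|\mathbf P(z)-p\|_F=O(r-1)$. Lemma 2 would give $(r-1)/\Delta(r)=O((r-1)^2)$, which is false because $\Delta(1)=54$. ∎

The proof of Theorem 3 in [1] writes $\Omega^*(X)^2$ as the maximum of $\operatorname{vec}(X)^*Z\operatorname{vec}(X)$ over a fixed SDP-representable set of matrices $Z\succeq0$. As in Proposition 1, such a formula makes the dual ball SDP-representable. Theorem 1 excludes it in the stated range, whatever constraints or auxiliary variables are added.

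Similarly, the measurements accepted without noise by a fixed level of the hierarchy in [8] form an SDP-representable set. No level is therefore exact for three outcomes in any dimension $d\ge6$. In particular, Conjecture 4 of [8] is false.

## 4 Hardness of approximating the atomic norm

Theorem 1 does not exclude other algorithms, or SDPs built after a nonlinear preprocessing of the data. We now show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method reaches arbitrary relative accuracy in growing dimension.

**Theorem 2.** *There is an absolute constant $\varepsilon>0$ with the following property. For $g=3$ and $T_1=T_2=T_3=d$, with $d$ part of the input, it is NP-hard to approximate either $\Omega$ or $\Omega^*$ on rational matrices within a factor $1+\varepsilon$. It is also NP-hard to decide whether a rational triple belongs to $\mathcal K_d$.*

The reduction uses two published results. Throughout, $C$ denotes absolute constants that may change from line to line.

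**Graph colouring.** For some $\delta_0>0$, it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\delta_0$ of the edges monochromatic [19].

Let $\Gamma$ be the Cartesian product of such a graph with a triangle. It is 7-regular, with $\nu$ vertices, edge set $E$ and independence number $\alpha$. Its independent sets are the proper partial colourings of the original graph. In the second case, these leave at least a fraction $\delta_0/2$ of the vertices uncoloured. With $\delta=\delta_0/6$, it is thus NP-hard to distinguish

$$\text{(yes) }\Gamma\text{ is 3-colourable},\qquad\text{(no) }\alpha\le(1/3-\delta)\nu.$$

**Property (T).** There is $\kappa>0$ such that, in any unitary representation of $\mathrm{SL}_3(\mathbb Z)$ without nonzero invariant vectors, each unit vector is moved by at least $\kappa$ by one of the six elementary generators [20].

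Choose a prime $p$ of polynomial size with $k=p^2+p\ge|E|$. The group acts doubly transitively on the projective plane of order $p$. Its real $k$-dimensional representation on functions of sum zero is therefore irreducible over $\mathbb C$. Let $O_1,\dots,O_6$ be the orthogonal matrices representing the generators. Schur's lemma and property (T), applied to conjugation, give

$$\sum_j\|O_jZ-ZO_j\|_F^2\ge\kappa^2\|Z\|_F^2\qquad\text{whenever }\operatorname{Tr}Z=0.\tag{8}$$

This use of property (T) follows [21]. Encoding independent sets by isotropic subspaces appears in [22], and (8) lets us do so robustly with a bounded number of matrices.

### 4.1 Encoding the graph in one projector

Put $m=\nu k$, $n=9m$ and $d=2n$. On $\mathbb F^m=\mathbb F^\nu\otimes\mathbb F^k$, define

$$B=\sum_{\{a,b\}\in E,\ a<b}e_ae_b^\top\otimes C_{ab},$$

where the $C_{ab}$ are distinct powers of the cyclic shift. These powers are orthogonal for the trace inner product, and $\|B\|\le7$.

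Let $G$ be the symmetric $n\times n$ matrix with blocks indexed by $0,\dots,8$, whose only nonzero blocks on or above the diagonal are

$$G_{01}=B,\qquad G_{08}=I,\qquad G_{j7}=I\ \ (0\le j\le6),\qquad G_{j8}=I_\nu\otimes O_j\ \ (1\le j\le6).$$

Then $\|G\|\le9$. For a Hermitian matrix $P$ with diagonal blocks $R_0,\dots,R_8$, put

$$\tau(P)=\operatorname{Tr}(I-R_0-R_8)+\sum_{j=0}^6\operatorname{Tr}(I-R_j-R_7).$$

An independent set $U$ defines a block-diagonal projector $P_U$, with $R_0=\dots=R_6=\operatorname{diag}(1_U)\otimes I_k$ and $R_7=R_8=I-R_0$. It satisfies $\tau(P_U)=0$, $P_UGP_U=0$ and $\operatorname{Tr}R_0=k|U|$.

**Lemma 3.** *There is an absolute constant $C_1$ such that every block-diagonal projector $P$ satisfies*

$$\operatorname{Tr}R_0\le k\alpha+C_1\big(\tau(P)+\|PGP\|_F^2\big).$$

*Proof.* For projectors $R,R'$, we have $\|R+R'-I\|_F^2=\operatorname{Tr}(I-R-R')+2\|RR'\|_F^2$. The quantity in parentheses therefore equals

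$$\theta^2:=\|R_0+R_8-I\|_F^2+\sum_{j=0}^6\|R_j+R_7-I\|_F^2+2\sum_{j=1}^6\|R_jG_{j8}R_8\|_F^2+2\|R_0BR_1\|_F^2.$$

In particular, $\|R_j-R_0\|_F\le2\theta$ for $j\le6$. It follows that $\|R_0BR_0\|_F\le C\theta$, and that $\|R_0G_{j8}(I-R_0)\|_F\le C\theta$ for $1\le j\le6$.

Since $G_{j8}$ is orthogonal, $(I-R_0)G_{j8}R_0$ has the same Frobenius norm as $R_0G_{j8}(I-R_0)$. The commutator of $R_0$ with each $I_\nu\otimes O_j$ thus has Frobenius norm at most $C\theta$.

Let $N$ be the $\nu\times\nu$ matrix of normalized traces of the $k\times k$ blocks of $R_0$, so that $0\preceq N\preceq I$. Applying (8) to the traceless part of each block gives $\|R_0-N\otimes I\|_F\le C\theta$. With $p_a=\|Ne_a\|^2\in[0,1]$, we obtain

$$\operatorname{Tr}R_0=k\sum_ap_a+\|R_0-N\otimes I\|_F^2\le k\sum_ap_a+C\theta^2,$$

$$k\sum_{\{a,b\}\in E}p_ap_b=\|(N\otimes I)B(N\otimes I)\|_F^2\le C\theta^2.$$

Finally, select each vertex $a$ independently with probability $p_a$, and delete one endpoint of each selected edge. This shows that $\sum_ap_a-\sum_{\{a,b\}\in E}p_ap_b\le\alpha$, which completes the proof. ∎

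### 4.2 From one projector to three groups

Let $D=\operatorname{diag}(10,\dots,18)\otimes I_m$ and $S=D+G$, so that $I\preceq S\preceq27I$. Put

$$J=\begin{pmatrix}I\\(S-I)^{1/2}\end{pmatrix},\qquad\text{so that }J^*J=S.$$

Let $E_1=I_n\oplus0$, and let $E_2$ project onto the range of $J$. To a projector $P=VV^*$ on $\mathbb F^n$, where $V^*V=I$, we associate the decomposition $\Pi(P)$ of $\mathbb F^d$ whose first two terms are

$$\Pi_1(P)=(I-P)\oplus0,\qquad \Pi_2(P)=JV(V^*SV)^{-1}V^*J^*.$$

For a triple $\mathbf P$, put $a_i=\operatorname{Tr}((I-E_i)P_i)$ for $i=1,2$, and

$$\ell(\mathbf P)=n-\operatorname{Tr}P_1-\operatorname{Tr}P_2+270(a_1+a_2).$$

This affine function vanishes at every $\Pi(P)$. The next lemma shows that it controls the distance to this family.

**Lemma 4.** *For every decomposition $\mathbf P$, there is a projector $P$ with*

$$\|P_1-\Pi_1(P)\|_F^2+\|P_2-\Pi_2(P)\|_F^2\le\ell(\mathbf P).$$

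*Proof.* Let $Q$ be the spectral projector of $E_2P_2E_2$ for the eigenvalues at least $1/2$. Since $Q\preceq E_2$, we have $Q=\Pi_2(P)$ for some $P=VV^*$.

Let $\lambda_j$ be the eigenvalues of $P_2E_2P_2$ on the range of $P_2$. The nonzero ones are those of $E_2P_2E_2$, and $a_2=\sum_j(1-\lambda_j)$. Hence

$$\operatorname{Tr}P_2-\operatorname{Tr}Q\le\|P_2-Q\|_F^2=\#\{j:\lambda_j<\tfrac12\}+\sum_{\lambda_j\ge1/2}2(1-\lambda_j)\le2a_2.$$

Expanding the other square gives

$$\|P_1-\Pi_1(P)\|_F^2=n-\operatorname{Tr}P_1-\operatorname{Tr}Q+2a_1+2\|P_1E_1JV\|_F^2.$$

Because $P_1P_2=0$ and $QJV=JV$,

$$P_1E_1JV=P_1(Q-P_2)JV-P_1(I-E_1)JV.$$

Its squared Frobenius norm is at most $27(\sqrt{2a_2}+\sqrt{a_1})^2\le81(a_1+a_2)$. Adding these estimates proves the lemma. ∎

Write $[M]$ for the upper left $n\times n$ block of $M$, and define a second affine function

$$\psi(\mathbf P)=\operatorname{Tr}(D^2[P_2])-\operatorname{Tr}\big((D-G)(I-[P_1])\big).$$

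With $\Sigma=V^*SV$, direct expansion gives

$$\psi(\Pi(P))=\|(DV-V\Sigma)\Sigma^{-1/2}\|_F^2,\qquad DV-V\Sigma=(I-P)DV-PGV.$$

The last two terms have orthogonal ranges, so

$$27\,\psi(\Pi(P))\ge\|(I-P)DP\|_F^2+\|PGP\|_F^2.\tag{9}$$

For $P=P_U$ we have $DV=V\Sigma$, and therefore

$$\psi(\Pi(P_U))=0,\qquad \Pi_2(P_U)=JD^{-1}P_UJ^*.\tag{10}$$

### 4.3 Proof of Theorem 2

*An affine function that detects $\alpha$.* Let $f_1(P)=\operatorname{Tr}R_0-C_1\tau(P)$. Its coefficient matrix has bounded operator norm, so $f_1$ is $C\sqrt n$-Lipschitz in Frobenius norm.

Take any projector $P$, and abbreviate $\psi=\psi(\Pi(P))$. The distinct eigenvalues of $D$ differ by at least one. By (9), $P$ is therefore within $\|DP-PD\|_F\le\sqrt{54\psi}$ of its block-diagonal part. Rounding the eigenvalues of that part to $0$ or $1$ gives a nearest projector $\widetilde P$ to it, which is block-diagonal. Hence

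$$\|P-\widetilde P\|_F\le C\sqrt\psi,\qquad\|\widetilde PG\widetilde P\|_F\le C\sqrt\psi.$$

Fix $\eta=\delta/36$. Lemma 3, applied to $\widetilde P$, gives an absolute constant $C_2$ with

$$f_1(P)\le k\alpha+C\psi+C\sqrt{n\psi}\le k\alpha+\eta n+C_2\psi.$$

The function $f_2(\mathbf P)=f_1(I-[P_1])-C_2\psi(\mathbf P)$ is also $C\sqrt n$-Lipschitz, as a function of $(P_1,P_2)$. By Lemma 4, there is an absolute constant $C_3$ such that every decomposition satisfies

$$f_2(\mathbf P)\le k\alpha+\eta n+C\sqrt{n\,\ell(\mathbf P)}\le k\alpha+2\eta n+C_3\ell(\mathbf P).$$

Put $f=f_2-C_3\ell$. Then $f(\Pi(P_U))=k|U|$ for every independent set $U$. In the no case, since $k\nu=d/18$,

$$\max_{\mathcal K_d}f\le d\Big(\frac1{54}-\frac\delta{36}\Big).\tag{11}$$

The constant term of $f$ is $O(d)$. On triples summing to $I$, we can therefore write $f(\mathbf P)=\sum_i\operatorname{Tr}(A_iP_i)$, where the $A_i$ are real symmetric and $\|A_i\|\le C_4$ for an absolute constant $C_4\ge1$.

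*A test point.* By (10), $\Pi(P_U)$ is given by an explicit affine function of the indicator vector $1_U$. Let $\overline{\mathbf P}$ be the value of this affine function at $(1/3,\dots,1/3)$. The empty set and the singletons are independent, and their indicators affinely span $\mathbb R^\nu$. Hence, in both cases,

$$\sum_i\overline P_i=I,\qquad f(\overline{\mathbf P})=k\nu/3=d/54.$$

In the yes case, $\overline{\mathbf P}$ is the average of the decompositions associated with the three colour classes. It then belongs to $\mathcal K_d$.

*The two norms.* Regard $\overline{\mathbf P}$ as a $d\times3d$ matrix. Put $t=\delta/(36C_4^2)$ and $X_i=I+tA_i$, so that

$$\langle X,\overline{\mathbf P}\rangle=d(1+t/54).$$

Every decomposition is $\sqrt d$ times an atom. In the yes case, it follows that

$$\Omega(\overline{\mathbf P})\le\sqrt d,\qquad\Omega^*(X)\ge\sqrt d\,(1+t/54).$$

By (1), $\Omega^*(X)^2\le d+2t\max_{\mathcal K_d}f+t^2C_4^2d$. In the no case, (11) then gives

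$$\Omega^*(X)\le\sqrt d\,\Big(1+\frac t{54}-\frac{t\delta}{72}\Big),\qquad \Omega(\overline{\mathbf P})\ge\sqrt d\,\frac{1+t/54}{1+t/54-t\delta/72}.$$

Both norms thus separate the two cases by an absolute constant factor.

The dimension is polynomial in $\nu$, and all entries can be computed to inverse-polynomial accuracy in polynomial time. For three groups, both norms are within a factor $\sqrt3$ of the Frobenius norm. Rounding to rational entries therefore preserves a constant gap.

*Membership.* Let $N_1,N_2$ be symmetric with $\|N_i\|\le1/6$. The triple $\mathbf N=(I/3+N_1,\ I/3+N_2,\ I/3-N_1-N_2)$ is the average of

$$(I/2+3N_1,\,0,\,I/2-3N_1),\qquad(0,\,I/2+3N_2,\,I/2-3N_2),\qquad(I/2,\,I/2,\,0).$$

Each of these lies in $\mathcal K_d$ by the spectral theorem, so $\mathbf N\in\mathcal K_d$.

Fix a small constant $\gamma>0$. By rounding, we can compute a rational triple $\mathbf M=(1-\gamma)\overline{\mathbf P}+\gamma\mathbf N$ with $\mathbf N$ of the above form. In the yes case, $\mathbf M\in\mathcal K_d$. In the no case, $f(\mathbf M)\ge(1-\gamma)d/54-\gamma C_4d$, which exceeds the bound (11) when $\gamma$ is small enough. Hence $\mathbf M\notin\mathcal K_d$. ∎

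## 5 Conclusion

The semidefinite approach of [1] extends to two orthogonal groups of any size, but not to three groups in general. When three groups have at least six tasks each, there is an exact formulation for $d\le3$ and for $d\ge T$, and there is none for $6\le d\le T-12$. For three groups, our results leave undecided the dimensions $4$ and $5$, the range $T-11\le d\le T-1$, and, outside the cases of Proposition 1, smaller group sizes.

For three groups of $d$ tasks, a fixed relative error is unavoidable in polynomial time unless $\mathrm P=\mathrm{NP}$. Over $\mathbb C$, the result of [9] shows that a constant factor is also achievable. We have not optimized $\varepsilon$, and the best achievable factor remains to be determined.
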